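\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathcal P}

\begin{document}
\title{Quasi-Variational Inequalities without the Inverse Operator:\\
Algorithms and Sharp Complexity Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adly, Cojocaru and Le solve quasi-variational inequalities with moving set $C+v(x)$ at a linear rate by inverting $\Id-v$ at each step, and they ask whether this inversion can be avoided. We determine the boundary at which it becomes impossible. Let $l$ and $\tilde l$ be the Lipschitz constants of $v$ and $(\Id-v)^{-1}$. If $(l-1)\tilde l<1$, a single-loop inverse-free algorithm converges linearly in every Hilbert space. If $(l-1)\tilde l>1$, every randomized algorithm needs $2^{n^{1/10}}$ evaluations in large dimension $n$, even when it is given all derivatives. This rests on a second threshold, for the inversion of nonlinear maps. A map of $\R^n$ that preserves distances up to a factor $1\pm c/\log n$ can be inverted with $O(n)$ evaluations per digit if the constant $c$ is small. If $c$ is large, $2^{n^{1/10}}$ evaluations may be needed to halve the residual once.
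\end{abstract}

\section{Introduction}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f,v:H\to H$ be Lipschitz continuous with constants $L$ and $l$. The equilibria of the state-dependent sweeping process
\[
\dot x(t)\in-f(x(t))-{\rm N}_{K(x(t))}(x(t)),\qquad K(x)=C+v(x),
\]
are the solutions of the quasi-variational inequality (QVI)
\begin{equation}\label{qvi}
0\in f(x^*)+{\rm N}_{K(x^*)}(x^*).
\end{equation}
For $\mu$-strongly monotone $f$, Nesterov and Scrimali \cite{NS} solve \eqref{qvi} when $l<\mu/L$. Related conditions on the constants appear in \cite{JSS,Wachsmuth}. Adly, Cojocaru and Le \cite{ACL} removed the restriction on $l$. They assume that the pair $(f,\Id-v)$ is strongly monotone and that $(\Id-v)^{-1}$ is $\tilde l$-Lipschitz, and they prove the linear convergence of
\begin{equation}\label{acl}
x_{i+1}=(\Id-v)^{-1}\,\proj_C\big(x_i-v(x_i)-hf(x_i)\big).
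\end{equation}
Monotone pairs have since been used for more general inclusions \cite{LMT}. Each step of \eqref{acl} is itself a nonlinear equation, and \cite{ACL} closes by asking for an algorithm that works under the same hypotheses, at the same rate, without the inverse.

We show that the answer depends on the number $(l-1)\tilde l$. Below $1$, an explicit iteration converges linearly at a rate that does not depend on the dimension (Theorem \ref{th:easy}). This range contains all $l\le1$, and it allows both $f$ and $\Id-v$ to be nonmonotone. Above $1$, no method that only evaluates the data is polynomial in the dimension (Theorem \ref{th:qvi}). In particular, the question of \cite{ACL} has a negative answer as it is stated.

To reach this boundary one needs hard equations $W(x)=y$ in which $W$ is almost an isometry. Our main result determines, up to a constant factor, how close to an isometry such a map can be. Suppose that $W:\R^n\to\R^n$ changes every distance by a factor between $1-\eps$ and $1+\eps$. There are absolute constants $c_0,c_2>0$ such that, for large $n$, the number of evaluations needed to halve the residual is
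\begin{equation}\label{threshold}
O(n)\quad\text{if }\ \eps\le\frac{c_0}{\log n},
\qquad\qquad
\text{more than }\ 2^{n^{1/10}}\quad\text{if }\ \eps\ge\frac{c_2}{\log n}.
\end{equation}
These are Theorems \ref{th:near} and \ref{th:hard}.

Exponential lower bounds are classical for Brouwer fixed points \cite{HPV,Rubinstein}, where the solution lies at the end of a very long hidden path. That mechanism is not available here, because the preimage under $W$ of a segment is a curve of nearly the same length. The lower bounds of \cite{JR,YG} concern contractions and smooth systems, for which efficient methods exist. Kornowski and Shamir \cite{KS} prove exponential bounds for approaching stationary points of Lipschitz functions, where the instance is not required to be invertible. In the positive direction, Su, Zhang and Zhao \cite{SZZ} obtain a dimension-free method for uniformly nondegenerate gradient fields. We know of no published superpolynomial lower bound for inverting maps of bounded distortion.

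Several ingredients are borrowed. Revealing one coordinate per query is the zero-chain technique, in the robust form of \cite{CDHS}. Rotations whose angle varies slowly with the logarithm of the scale go back to John \cite{John}, and so do estimates of the type used in Lemma \ref{lem:john}. The quantity $\eps\log n$ is known to govern the approximation of near-isometries of a ball by isometries \cite{Kalton,Matouskova}. The central new ingredient is Lemma \ref{lem:shift}, a nonlinear shift that is almost isometric and involves only a few coordinates at each point.

Section 2 fixes the assumptions and the model of computation. Section 3 contains the two algorithms. Section 4 constructs the hard maps, and Section 5 applies them to QVIs. Section 6 gives two examples, and Section 7 lists what remains open.

\section{Notation and Preliminaries}
We write $w=\Id-v$ and use the hypotheses of \cite{ACL}.

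\medskip
\noindent\textbf{Assumption 1}: $v$ is $l$-Lipschitz, $w$ is bijective, and $w^{-1}$ is $\tilde l$-Lipschitz.

\noindent\textbf{Assumption 2}: $f$ is $L$-Lipschitz.

\noindent\textbf{Assumption 3}: for some $\gamma>0$ and all $x,x'$, we have $\langle f(x)-f(x'),w(x)-w(x')\rangle\ge\gamma\|x-x'\|^2$.
\medskip

Assumptions 2 and 3 imply that $w^{-1}$ is $L/\gamma$-Lipschitz, so there is no loss in supposing that $\gamma\tilde l\le L$. The constants in $O(\cdot)$ are absolute. Vector norms are Euclidean and matrix norms are operator norms.

\begin{definition}
A bijection $W$ of $\R^n$, or of an open ball, is an \emph{$\eps$-near-isometry} if
\[
(1-\eps)\|x-x'\|\le\|W(x)-W(x')\|\le(1+\eps)\|x-x'\|\qquad\text{for all }x,x'.
\]
\end{definition}
A map $\R^n\to\R^n$ that satisfies these inequalities with $\eps<1$ is automatically onto. Its range is closed, and it is open by invariance of domain.

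\begin{definition}
A \emph{local query} to a map at $x$ returns the germ of the map at $x$. An algorithm chooses its queries adaptively, possibly at random, and then outputs a point. Its other computations are free.
\end{definition}
A local query gives the value and all derivatives that exist, as well as generalized Jacobians. Our algorithms use values only, while our lower bounds allow local queries.

We put $\chi(t)=\min\{1,\max\{0,t\}\}$. For a vector $z$ and an index set $S$, the vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. The rotation $G_{ij}(\theta)$ replaces $(z_i,z_j)$ by
\[
(z_i\cos\theta+z_j\sin\theta,\ -z_i\sin\theta+z_j\cos\theta)
\]
and leaves the other coordinates unchanged.

\begin{lemma}\label{lem:global}
Let $\Omega$ be $\R^m$ or an open ball, and let $F:\Omega\to\Omega$ be proper and locally Lipschitz. Suppose that $\|DF(x)-R(x)\|\le\eps<1$ almost everywhere, where $R(x)$ is an orthogonal matrix that depends continuously on $x$. Then $F$ is an $\eps$-near-isometry.
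\end{lemma}
\begin{proof}
Let $\eps<\eps'<1$. On a small ball around any point $x$, the map $F-R(x)$ is $\eps'$-Lipschitz. So $F$ is locally $(1+\e'')$-Lipschitz with $\e''=\eps'$, and it has a local inverse that is $(1-\eps')^{-1}$-Lipschitz. A proper local homeomorphism is a covering map, and $\Omega$ is simply connected, so $F$ is a homeomorphism. Since $\Omega$ is convex, the local bounds on $F$ and $F^{-1}$ hold globally. Now let $\eps'\downarrow\eps$.
\end{proof}

\section{Inverse-Free Algorithms}
\subsection{The case $(l-1)\tilde l<1$}
Put $t=1/\tilde l$ and $h=\gamma/L^2$. The equation $w(x)+tx=b$ can be solved by a contraction. Moreover $w(x)$ is a strongly monotone function of $b$, even when $w$ is not monotone. A similar observation underlies proximal methods for cohypomonotone operators \cite{BMW,CP}. We run these two iterations together with the outer one.

\medskip
\noindent\textbf{Algorithm 1}: Choose $x_0,b_0,y_0\in H$ and step sizes $\alpha,\beta>0$, and set
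\[
\begin{aligned}
x_{i+1}&=(b_i+v(x_i))/(1+t),\\
b_{i+1}&=b_i-\alpha\,\big(x_i-v(x_i)-y_i\big),\\
y_{i+1}&=(1-\beta)y_i+\beta\,\proj_C\big(y_i-hf(x_i)\big).
\end{aligned}
\]

\begin{theorem}\label{th:easy}
Let Assumptions 1, 2, 3 hold with $(l-1)\tilde l<1$. There are $\alpha,\beta>0$, depending only on $l,\tilde l,L,\gamma$, for which $x_i$ converges to the unique solution of \eqref{qvi} at a linear rate. The rate also depends only on these four constants.
\end{theorem}
\begin{proof}
The hypothesis says that $l<1+t$. So $x\mapsto(b+v(x))/(1+t)$ is a contraction, and its fixed point $X(b)$ is $(1+t-l)^{-1}$-Lipschitz in $b$. Let $G=w\circ X$, so that $G(b)+tX(b)=b$. Writing $\Delta$ for the increment between two points, we have
\[
\|\Delta b-\Delta G\|=t\|\Delta X\|\le\|\Delta G\|,\qquad\text{hence}\qquad
\langle\Delta G,\Delta b\rangle\ge\tfrac12\|\Delta b\|^2 .
\]
Therefore $\Id-\alpha G$ is $(1-\alpha/4)$-Lipschitz whenever $2\alpha\,{\rm Lip}(G)^2\le1$. The map $B(y)=y+tw^{-1}(y)$ is $2$-Lipschitz, with $X(B(y))=w^{-1}(y)$ and $G(B(y))=y$.

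Next, with $y=w(x)$, Assumptions 2 and 3 give, as in \cite{ACL},
\[
\|\Delta y-h\Delta f\|^2\le\|\Delta y\|^2-\frac{\gamma^2}{L^2}\|\Delta x\|^2\le\rho^2\|\Delta y\|^2,
\qquad\rho^2=1-\frac{\gamma^2}{L^2(1+l)^2}.
\]
So $y\mapsto\proj_C(y-hf(w^{-1}y))$ is a $\rho$-contraction. If $y^*$ is its fixed point, then $x^*=w^{-1}(y^*)$ is the unique solution of \eqref{qvi}.

Consider the errors $e_1=\|x_i-X(b_i)\|$, $e_2=\|b_i-B(y_i)\|$ and $e_3=\|y_i-y^*\|$, and denote their next values by $e_j^+$. Up to constants depending on the data,
\[
\|x_i-w^{-1}y_i\|\lesssim e_1+e_2,\qquad
\|b_{i+1}-b_i\|\lesssim\alpha(e_1+e_2),\qquad
\|y_{i+1}-y_i\|\lesssim\beta(e_1+e_2+e_3).
\]
Let $a=\min\{1-l/(1+t),\,1/4,\,1-\rho\}$. The three contraction properties yield a constant $M\ge\max\{1,{\rm Lip}(G)\}$, depending only on $l,\tilde l,L,\gamma$, such that for $\alpha\le1/(2M^2)$ and $\beta\le1$,
\[
\begin{aligned}
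e_1^+&\le(1-a)e_1+M\alpha(e_1+e_2),\\
e_2^+&\le(1-a\alpha)e_2+M\alpha e_1+M\beta(e_1+e_2+e_3),\\
e_3^+&\le(1-a\beta)e_3+M\beta(e_1+e_2).
\end{aligned}
\]
Take $\sigma=a/(4M)$, $\alpha=\sigma^2$, $\beta=\sigma^4/3$, and let $E=\max\{e_1/\sigma^2,e_2/\sigma,e_3\}$. Then
\[
e_1^+/\sigma^2\le(1-a/2)E,\qquad e_2^+/\sigma\le(1-a\alpha/2)E,\qquad e_3^+\le(1-a\beta/2)E.
\]
Thus $E$ is multiplied by at most $1-a\beta/2$ at each step. Finally $\|x_i-x^*\|\lesssim E$.
\end{proof}

\subsection{The nearly isometric case}
We now solve $W(x)=y$ for an $\eps$-near-isometry $W$ of $\R^n$, $n\ge2$, with $\eps\le1/10$. No smoothness is assumed. Write $\Delta_u(x)=W(x+u)-W(x)$. The next lemma says that increments vary only logarithmically with the base point.

\begin{lemma}\label{lem:john}
For all $x,x',u$ and every integer $j\ge1$,
\[
\|\Delta_u(x')-\Delta_u(x)\|\le O(\eps)\big(j\|u\|+2^{-j}\|x-x'\|\big).
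\]
\end{lemma}
\begin{proof}
Let $e=W(x)-\frac12(W(x+u)+W(x-u))$. We first show that $\|e\|=O(\eps)\|u\|$. If $e\ne0$, choose $z$ with $W(z)=W(x)+\|u\|e/\|e\|$. Then $\|z-x\|\le2\|u\|$. The expression
\[
\|p-p_+\|^2+\|p-p_-\|^2-2\|p-p_0\|^2-\tfrac12\|p_+-p_-\|^2
\]
vanishes for $(p,p_0,p_\pm)=(z,x,x\pm u)$. For the images of these four points it equals
\[
2(\|u\|+\|e\|)^2-2\|u\|^2\ge4\|u\|\|e\|.
\]
The two values differ by $O(\eps)\|u\|^2$, which proves the claim.

The claim gives $\|\Delta_{2u}(x)-2\Delta_u(x)\|=O(\eps)\|u\|$. By iteration, $\|2^{-j}\Delta_U(x)-\Delta_u(x)\|=O(\eps)j\|u\|$ for $U=2^ju$, and likewise at $x'$. The segments $[x+U,x']$ and $[x'+U,x]$ have the same midpoint, so the claim also gives $\|\Delta_U(x)-\Delta_U(x')\|=O(\eps)(\|U\|+\|x-x'\|)$. Combining these estimates proves the lemma.
\end{proof}

\noindent\textbf{Algorithm 2}: At the current point $x$, let $r=\|W(x)-y\|>0$ and $\sigma=800r$. Draw independent standard Gaussian vectors $g_1,\dots,g_m$, and set
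\[
M=\frac1m\sum_{i=1}^m\frac{W(x+\sigma g_i)-W(x-\sigma g_i)}{2\sigma}\,g_i^T,
\qquad x^+=x-M^T(W(x)-y).
\]
Move to $x^+$ if $\|W(x^+)-y\|\le r/2$, and otherwise stay at $x$. Repeat.

\begin{theorem}\label{th:near}
There is an absolute constant $c_0>0$ with the following property. If $\eps\le c_0/\log n$, then for a suitable $m=O(n)$ each step of Algorithm 2 halves the residual with probability at least $1-e^{-n}$.
\end{theorem}
\begin{proof}
Let $\overline W(x')=\E\,W(x'+\sigma g)$. Gaussian integration by parts gives $\E M=D\overline W(x)$ and $\|D^2\overline W[u,u]\|\le2\|u\|^2/\sigma$. For $\|u\|\le2r$, Taylor's formula and Lemma \ref{lem:john}, with $2^j$ comparable to $800\sqrt n$, give
\[
\|\Delta_u(x)-(\E M)u\|\le\frac{4r^2}\sigma+\E\|\Delta_u(x+\sigma g)-\Delta_u(x)\|
\le\frac r{200}+O(\eps\log n)\,r\le\frac r{100},
\]
provided that $c_0$ is small.

For unit vectors $a$ and $b$, the number $\langle a,Mb\rangle$ is an average of $m$ independent terms. Each term is the product of $\langle g,b\rangle$ and an odd $2$-Lipschitz function of $g$. By Gaussian concentration, each term has subexponential norm $O(1)$. Bernstein's inequality and a union bound over $\frac14$-nets of the sphere \cite[Chapters 2, 4, 5]{Vershynin} show that, for some $m=O(n)$, we have $\|M-\E M\|\le1/100$ with probability at least $1-e^{-n}$.

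On this event the singular values of $M$ lie in $[0.97,1.03]$, since we may assume $\eps\le1/100$. For $u=x^+-x$ we then have $\|u\|\le2r$, and
\[
\|W(x^+)-y\|\le\|I-MM^T\|\,r+\|\Delta_u(x)-Mu\|\le0.07r+0.03r.\qedhere
\]
\end{proof}

\section{Near-Isometries That Are Hard to Invert}
\begin{theorem}\label{th:hard}
There is an absolute constant $c_1$ with the following property. Let $0<\eps\le1/10$, let $k\ge3$ be an integer, and let $n\ge e^{c_1/\eps}k^9$. Then there are a unit vector $y\in\R^n$ and a random $\eps$-near-isometry $W$ of $\R^n$, with $W(0)=0$, such that every randomized algorithm making at most $2^k$ local queries to $W$ outputs a point $x$ with $\|W(x)-y\|\le1/2$ with probability at most $2^{-k}$.
\end{theorem}
The choice $\eps=20c_1/\log n$, $k=\lceil n^{1/10}\rceil$ gives the second half of \eqref{threshold}. For fixed $\eps$, the bound is $2^{\Omega_\eps(n^{1/9})}$.

The model for $W$ is the cyclic shift $(z_0,\dots,z_N)\mapsto(z_N,z_0,\dots,z_{N-1})$, with $N$ exponentially large. Its first output is $z_N$, and exciting one coordinate reveals only the next one. Section 4.1 builds hidden coordinates, which are exponentially small at any point chosen without knowledge of them. Section 4.2 replaces the shift by a near-isometry that ignores small coordinates and uses few coordinates at a time. Section 4.3 uses this sparsity to fit the construction into $\R^n$. Throughout, $\delta>0$ is smaller than a suitable absolute constant.

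\subsection{Hidden coordinates}
\begin{lemma}\label{lem:hide}
Let $0<2\eta\le\varrho$ and $0<\kappa<1/2$, and put $s=\lceil\log_2(\varrho/\eta)\rceil$. For some $m\le e^{O(1/\delta)}s\log(s/\kappa)$ there is a random $O(\delta)$-near-isometry $\Phi$ of $\R^m$, with finitely many possible values and with $\Phi(0)=0$, whose first component satisfies
\[
\Pr\big(|\Phi(x)_0|>\eta\big)\le\kappa\qquad\text{for each fixed $x$ with }\|x\|\le\varrho.
\]
\end{lemma}
\begin{proof}
Put $\Gamma=2e^{2/\delta}$, $b_i=\varrho\Gamma^{-i}$, $t=4\sqrt{\log(4s/\kappa)}$ and $p=\lceil2t^2\Gamma^4/\delta^4\rceil$. Let $m=1+sp$, and write $x=(x_0,x_1,\dots,x_s)\in\R\times(\R^p)^s$. With independent phases $\phi_{ia}$, uniform on $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, define $\psi_0(x)=x_0$ and
\[
\psi_i(x)=\frac{b_i}t\sqrt{\frac2p}\,\sum_{a=1}^p\Big(\sin\big(tx_{ia}/b_i+\phi_{ia}\big)-\sin\phi_{ia}\Big),\qquad1\le i\le s.
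\]
Then $\|\nabla\psi_i\|\le2$ and $\|\nabla^2\psi_i\|\le\delta^2/(\Gamma^2b_i)$. For fixed $x$, Hoeffding's inequality shows that, outside an event of probability $4se^{-t^2/16}=\kappa$,
\begin{equation}\label{typical}
|\psi_i(x)|\le b_i\quad\text{and}\quad\big|\|\nabla\psi_i(x)\|-1\big|\le\delta\qquad(1\le i\le s).
\end{equation}

We exchange these functions one after another, and stop as soon as one of them is atypical. Let $a_i=(\psi_{i-1}^2+\psi_i^2)^{1/2}$ and
\[
t_i=\max\Big\{0,\ \delta\log\frac{a_i}{2b_{i-1}},\ \frac{\big|\|\nabla\psi_i\|-1\big|}\delta-1\Big\},
\qquad u_0=0,\quad u_i=\max\{t_i,2u_{i-1}\}.
\]
Put $\theta_i=\frac\pi2\chi(2-u_i)$ and $B=G_{0s}(\theta_s)\cdots G_{01}(\theta_1)$. Call $i\ge1$ \emph{active} if $u_i<2$. An active index satisfies
\begin{equation}\label{active}
a_i\le\Gamma b_{i-1},\qquad\big|\|\nabla\psi_i\|-1\big|\le3\delta,\qquad u_j<1\ \text{ for all }j<i.
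\end{equation}
So all earlier angles equal $\pi/2$. When $B$ is applied to $\psi=(\psi_0,\dots,\psi_s)$, its $i$th rotation therefore acts on the pair $(\psi_{i-1},\psi_i)$.

Let $\nu_i=\nabla\psi_i/\|\nabla\psi_i\|$ where $u_i<3$. Elsewhere let $\nu_i$ be any unit vector in block $i$. The matrix $V=(\nu_0,\dots,\nu_s)$ has orthonormal columns. Define
\[
\Phi=\Id+V(B-I)\psi,\qquad R=I+V(B-I)V^T.
\]
Row and column $i$ of $B-I$ vanish when $u_i\ge2$. Hence $\Phi$ is locally Lipschitz, and $R$ is continuous and orthogonal. Also $\Phi(0)=0$, and $\Phi-\Id$ is bounded, so $\Phi$ is proper. Almost everywhere,
\[
D\Phi-R=V(B-I)(D\psi-V^T)+\sum_{i\text{ active}}((B-I)\psi)_i\,D\nu_i+V(dB)\psi .
\]
The first term has norm at most $6\delta$, by \eqref{active}. The second is block diagonal, and each block has norm at most $2a_i\cdot2\delta^2/(\Gamma^2b_i)\le4\delta^2$.

Only an index with $1<u_i<2$ contributes to the third term, and there is at most one such index. Its contribution has norm at most $\frac\pi2a_i2^{i-j}\|\nabla t_j\|$, for some $j\le i$ with $t_j>0$. There are two cases.
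\begin{itemize}
\item If $t_j$ is given by the logarithm, then $a_j>2b_{j-1}$ and $\|\nabla t_j\|\le2\delta/a_j$. Moreover $2^{i-j}a_i\le a_j$, by \eqref{active} when $j<i$.
\item Otherwise $\|\nabla t_j\|\le\delta/(\Gamma^2b_j)$, and $2^{i-j}a_i\le\Gamma^2b_j$.
\end{itemize}
In both cases the third term is $O(\delta)$, so Lemma \ref{lem:global} applies.

Finally, if $\|x\|\le\varrho$ and \eqref{typical} holds, then every $t_i$ vanishes. Hence $\Phi(x)_0=\psi_s(x)$, which has modulus at most $b_s\le\eta$.
\end{proof}

\subsection{A sparse nonlinear shift}
For an index set $I$ and an integer $Q\ge1$, put $\hat z_j=(|z_j|-1)_+$ and
\[
[z]_{I,Q}=\Big(Q+\max_{S\subset I,\ |S|\le Q}\|\hat z_S\|^2\Big)^{1/2}.
\]
This function is Lipschitz and is nondecreasing in $I$. It satisfies
\begin{equation}\label{dom}
\|z_S\|^2\le2[z]_{I,Q}^2\qquad\text{whenever }S\subset I,\ |S|\le Q.
\end{equation}
We need the following form of the dyadic Carleson embedding theorem. Its proof is the usual maximal function argument.

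\begin{lemma}\label{lem:carleson}
Let $I_\alpha$ be finitely many index sets, any two of which are nested or disjoint. Suppose that the functions $F_\alpha=[\,\cdot\,]_{I_\alpha,Q}$ are differentiable at $z$, and that the weights $\mu_\alpha\ge0$ satisfy $\sum_{\beta:I_\beta\subset I_\alpha}\mu_\beta\le KF_\alpha(z)^2$ for every $\alpha$. Then for every direction $\xi$,
\[
\sum_\alpha\mu_\alpha\big(d\log F_\alpha(z)[\xi]\big)^2\le8K\|\xi\|^2 .
\]
\end{lemma}
\begin{proof}
For a maximizing set $S_\alpha\subset I_\alpha$ we have $|d\log F_\alpha[\xi]|\le F_\alpha^{-2}\sum_{j\in S_\alpha}\hat z_j|\xi_j|$. Let $t>0$ and $J_t=\{j:|\xi_j|>t\hat z_j/2\}$. The indices outside $J_t$ contribute at most $t/2$ to this bound. Thus $|d\log F_\alpha[\xi]|>t$ implies $F_\alpha^2\le\frac2t\sum_{j\in I_\alpha\cap J_t}\hat z_j|\xi_j|$. The maximal sets $I_\alpha$ with $|d\log F_\alpha[\xi]|>t$ are disjoint, so
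\[
\sum_{\alpha:\ |d\log F_\alpha[\xi]|>t}\mu_\alpha\le\frac{2K}t\sum_{j\in J_t}\hat z_j|\xi_j| .
\]
Multiply by $2t$ and integrate over $t>0$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $k\ge3$ and $N=3\cdot2^k-3$. There are a number $Z\ge3$ with $\log Z=O(k^2/\delta)$, an integer $q\le e^{O(1/\delta)}k^6$, and orthogonal matrices $R(z)$, defined for $z=(z_0,\dots,z_N)\in\R^{N+1}$, such that $T(z)=R(z)z$ has the following properties.
\begin{enumerate}
\item[(a)] If $|z_j|\le1$ for all $j\ge t$, then $R(z)=R(z_{[0,t-1]})$, and this matrix fixes $e_j$ for every $j>t$.
\item[(b)] Suppose that $\|z_S\|\le Z$ whenever $|S|\le q$. Then there is a set $S(z)\ni0$, of size at most $q/2$, such that $R(z)$ fixes $e_j$ for $j\notin S(z)$, and $R(z_S)=R(z)$ for every $S\supset S(z)$.
\item[(c)] Under the hypothesis of {\rm(b)}, if $|z_N|\le1$ then $|T(z)_0|\le Z/1000$.
\item[(d)] $T$ is an $O(\delta)$-near-isometry of the ball $\|z\|<Z$. For $z$ in this ball and $0<t\le1$,
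\[
\|R(tz)z-R(z)z\|\le O(\delta)\|z\|\log(1/t).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} The tree of height $0$ is a single leaf. The tree of height $h$ has a root with three ordered children: two trees of height $h-1$, followed by a leaf. The tree of height $k$ has $N+1$ vertices, which we number $0,\dots,N$ in preorder. The subtree of a vertex $a$ is then an interval $I_a=[a,\bar a]$. If $a$ is internal, $\bar a$ is its third child. If $j$ is a first child, then $j-1$ is its parent. If $j$ has a previous sibling $b$, then $j-1=\bar b$.

Put $M=\lceil4e^{4/\delta}\rceil$, and let $Q$ be an integer to be chosen below. Define
\[
A_a=[z]_{I_a,Q},\qquad D_j=[z]_{[j,N],MQ},\qquad B_a=D_{\bar a+1},\qquad
\lambda_a=\delta\log(A_a/B_a),
\]
\[
r_\ell=\sqrt{MQ}\,e^{\ell k/\delta}\quad(\ell\in\mathbb Z),\qquad Z=1000\,k\,r_{3k}.
\]
In particular $D_{N+1}=r_0$. When $a$ is replaced by its parent, $A_a$ does not decrease and $B_a$ does not increase.

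Let $j$ be the $i$th child of a vertex $a$ of height $h$. Its \emph{level} is $\ell=3(h-1)+i$, and we set
\[
\tau_j=\chi\Big(\frac\delta k\log\frac{D_{j-1}}{r_{\ell-1}}\Big),\qquad
\omega_j=\begin{cases}\chi(\lambda_a+1),&i=1,2,\\ \chi(\lambda_a+2),&i=3,\end{cases}
\qquad\theta_j=\frac\pi2\min\{\tau_j,\omega_j\}.
\]
Thus $\tau_j$ goes from $0$ to $1$ as $D_{j-1}$ goes from $r_{\ell-1}$ to $r_\ell$. The weight $\omega_j$ switches off a subtree that is small compared with the later coordinates.

\emph{Gate $j$} is the rotation $G_{aj}(\theta_j)$. Gates of the same level act on disjoint pairs of coordinates. Let $R_\ell$ be their product, and put $R(z)=R_{3k}\cdots R_1$.

Consider the computation of $R(z)z$. Let $\zeta_a$ be the value of coordinate $a$ after the three gates of its children, with $\zeta_a=z_a$ for a leaf. Let $c_j$ be the value of the parent's coordinate just before gate $j$. Then gate $j$ acts on the pair $(c_j,\zeta_j)$. If $\theta_j=\pi/2$, it places $\zeta_j$ in the parent's coordinate. We have $T(z)_0=\zeta_0$.

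\smallskip
\emph{Proof of (a).} The angles depend only on $\hat z$. For $j>t$ we have $D_{j-1}=r_0$, and so $\theta_j=0$.

\smallskip
\emph{Proof of (b).} Call an internal vertex $a$ \emph{awake} if $\lambda_a>-2$. Ancestors of awake vertices are awake, and $\theta_j=0$ unless the parent of $j$ is awake. So all rotations take place within the set $\A$ consisting of the root and the children of awake vertices.

Suppose that $M+1$ awake vertices of the same height had $A_a\in[u,2u)$. Their subtrees are disjoint, so the first of them would satisfy $B_a^2\ge Mu^2>e^{4/\delta}A_a^2$. This contradicts $\lambda_a>-2$.

If any $Q$ coordinates of $z$ have norm at most $Z$, then $\sqrt Q\le A_a\le\sqrt{Q+Z^2}$. This range is covered by $O(k^2/\delta)$ dyadic intervals, a bound that does not depend on $Q$. Hence $|\A|=O(Mk^3/\delta)$. We now fix $Q=O(Mk^3/\delta)$ large enough that $|\A|\le Q$ for all such $z$, and we put $q=8MQ^2$. The stated bounds on $Z$ and $q$ follow.

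Let $S(z)$ consist of $\A$ together with maximizing sets for $A_j$, $B_j$ and (if $j\ge1$) $D_{j-1}$, for all $j\in\A$. Then $|S(z)|\le4MQ^2$. Setting coordinates outside $S(z)$ to zero changes none of these quantities. The awake vertices therefore stay awake. The internal vertices of $\A$ that were not awake stay so, and so do their descendants. Hence no angle changes, which proves (b).

\smallskip
From now on $|\A|\le Q$. Rotations within a subtree preserve its norm, and \eqref{dom} gives
\begin{equation}\label{mass}
\zeta_a^2\le2A_a^2,\qquad\|z_{I_a\cap\A}\|^2\le2A_a^2,\qquad\|z_{[j,N]\cap\A}\|^2\le2D_j^2,\qquad z_j^2\le2D_j^2 .
\end{equation}

\emph{Proof of (c).} We show by induction on the height $h$ of $a$ that
\begin{equation}\label{clean}
\zeta_a^2\le2(h+1)\max\{D_{\bar a},r_{3h}\}^2 .
\end{equation}
This is clear for a leaf. If $\lambda_a<0$, then $\zeta_a^2\le2B_a^2\le2D_{\bar a}^2$. Otherwise all three children have $\omega_j=1$. If $\tau_{\bar a}=1$, then $\zeta_a=z_{\bar a}$ and \eqref{clean} holds.

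In the remaining case, let $j$ be the first child with $\tau_j<1$, so that $D_{j-1}<r_{3h}$. Either $c_j=z_{j-1}$, or $c_j=\zeta_b$ for the previous sibling $b$, which has $\bar b=j-1$. In both cases $c_j^2\le2hr_{3h}^2$. Hence
\[
\zeta_a^2\le c_j^2+\|z_{[j,N]\cap\A}\|^2\le2(h+1)r_{3h}^2,
\]
and \eqref{clean} is proved. If $|z_N|\le1$, then $D_N=r_0$, and so $|\zeta_0|\le\sqrt{2k+2}\,r_{3k}\le Z/1000$.

\smallskip
\emph{Proof of (d).} We prove that, for almost every $z$ in the ball and every $\xi$,
\begin{equation}\label{key}
\|(dR(z)[\xi])\,z\|\le O(\delta)\|\xi\| .
\end{equation}
Since $\|T(z)\|=\|z\|$, the first assertion of (d) then follows from Lemma \ref{lem:global}. The second follows by integrating \eqref{key} along almost every ray and using continuity.

Fix a point $z$ at which all $A_a$, $D_j$ and $\theta_j$ are differentiable. All differentials below are evaluated at $\xi$. A gate with $d\theta_j\ne0$ can be assigned to one of two types:
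\begin{itemize}
\item type I: $0<\tau_j<1$, $\tau_j\le\omega_j$, and $d\theta_j=\frac{\pi\delta}{2k}\,d\log D_{j-1}$;
\item type II: $0<\omega_j<1$, $\omega_j\le\tau_j$, and $d\theta_j=\frac\pi2\,d\lambda_a$, where $a$ is the parent of $j$.
\end{itemize}

\emph{Gates of type I.} Let $j$ be such a gate, with parent $a$ and level $\ell$. We claim that $c_j^2\le2D_{j-1}^2$. If $j$ is a first child, then $c_j=z_{j-1}$. If $\lambda_a<0$, then $c_j^2\le2A_a^2\le2B_a^2\le2D_{j-1}^2$.

Otherwise let $b$ be the previous sibling. We have $\omega_b=1$, and $\tau_b=1$ because $D_{b-1}\ge D_{j-1}>r_{\ell-1}$. So $c_j=\zeta_b$. If $\lambda_b<0$, then $\zeta_b^2\le2B_b^2=2D_j^2$. If $b$ is a leaf, then $\zeta_b=z_{j-1}$. In the remaining case $\omega_{\bar b}=1$, and $\tau_{\bar b}=1$ because $\bar b=j-1$ has level less than $\ell$. So again $\zeta_b=z_{j-1}$. This proves the claim.

Put $\mu_j=c_j^2+\zeta_j^2$, so that $\mu_j\le4D_{j-1}^2$. The later gates of level $\ell$ lie in disjoint subtrees contained in $[j,N]$. By \eqref{mass}, the weights of those of type I sum to at most $2D_j^2$. Thus Lemma \ref{lem:carleson} applies, with $K=6$, to the sets $[j-1,N]$ attached to the type I gates of level $\ell$. These gates act on disjoint pairs, so their total contribution to $(dR)z$ has norm
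\[
\Big(\sum_j\mu_j(d\theta_j)^2\Big)^{1/2}\le O(\delta/k)\|\xi\|.
\]
Summing over the $3k$ levels gives $O(\delta)\|\xi\|$.

\emph{Gates of type II.} Let $\PP$ be the set of their parents. Each $a\in\PP$ satisfies $-2<\lambda_a<0$. For $a$ of height $h$, put $p_a=(R_{3h}\cdots R_1)^Te_a$. This is a unit vector supported in $I_a\cap\A$, and $\zeta_a=\langle p_a,z\rangle$. We claim that
\begin{equation}\label{three}
\text{the vectors $p_a$, $a\in\PP$, split into three orthonormal families.}
\end{equation}
Call $a$ \emph{blocking} if $\theta_{\bar a}=\pi/2$, or if the gates of its first two children both have angle zero. For such a vertex, $p_a$ is supported in $\{a,\bar a\}$. These pairs are disjoint, so the blocking vertices form the first family.

Let $a\in\PP$ be nonblocking, of height $h$. One of its first two gates has a positive angle, so $D_a>r_{3h-3}$ and $\lambda_a>-1$. Hence $\omega_{\bar a}=1$. It follows that $\tau_{\bar a}<1$, and so $B_a<r_{3h}$. On the other hand,
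\[
D_a^2\le B_a^2+MA_a^2\le(M+1)B_a^2,\qquad\sqrt{M+1}\le e^{k/\delta}.
\]
Therefore
\[
r_{3h-4}<B_a<r_{3h}.
\]
Since $B_a$ does not increase on passing to an ancestor, two nonblocking vertices of $\PP$ with nested subtrees have heights that differ by at most one. Splitting the nonblocking vertices by the parity of their height gives two families, each with disjoint subtrees. This proves \eqref{three}.

For $a\in\PP$, let $\mu_a$ be the squared norm of the four coordinates on which its gates act, at the time when they act. Thus
\[
\mu_a=\zeta_a^2+\sum_{j\text{ child of }a}T(z)_j^2 .
\]
Differentiating the type II angles at $a$ perturbs these four coordinates by a vector of norm $O(1)\sqrt{\mu_a}\,|d\lambda_a|$. Later gates do not touch the children of $a$, and they carry $e_a$ to $Rp_a$. By \eqref{three}, the total contribution of the type II gates to $(dR)z$ therefore has squared norm
\begin{equation}\label{typetwo}
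O(1)\sum_{a\in\PP}\mu_a(d\lambda_a)^2\le O(\delta^2)\sum_{a\in\PP}\mu_a\big((d\log A_a)^2+(d\log B_a)^2\big).
\end{equation}

For a child $j$ of $a\in\PP$, we have $T(z)_j=\langle R^Te_j,z\rangle$, where the vectors $R^Te_j$ are orthonormal and $R^Te_j$ is supported in $I_a\cap\A$. Bessel's inequality and \eqref{three} now give
\[
\sum_{b\in\PP\cap I}\mu_b\le4\|z_{I\cap\A}\|^2\qquad\text{for every union $I$ of subtrees.}
\]
By \eqref{mass}, Lemma \ref{lem:carleson} applies to the sets $I_a$, $a\in\PP$, with $K=8$.

It also applies to the sets $[\bar a+1,N]$, $a\in\PP$, with $K=16$. Indeed, suppose that $b\in\PP$ and $\bar b\ge\bar a$. Then either $b>\bar a$, or $b$ is $a$ or an ancestor of $a$. The set $[\bar a+1,N]$ is a union of subtrees, so the vertices of the first kind have total weight at most $8B_a^2$. Those of the second kind lie in the subtree of the highest one, $b^*$. Their total weight is at most $8A_{b^*}^2\le8B_{b^*}^2\le8B_a^2$.

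So \eqref{typetwo} is $O(\delta^2)\|\xi\|^2$. This completes the proof of \eqref{key}.
\end{proof}

\subsection{Proof of Theorem \ref{th:hard}}
Let $\delta$ be a sufficiently small absolute multiple of $\eps$. Take $N,Z,q,R$ from Lemma \ref{lem:shift}, and put $\eta=3/Z$. Let $\Phi_1,\dots,\Phi_N$ be independent maps from Lemma \ref{lem:hide}, with radius $2Z$, precision $\eta/2$ and failure probability $N^{-3}$. They act on $\R^m$ with $m\le e^{O(1/\delta)}k^3$. Put $\Phi_0=\Id$.

Fix matrices $U_0,\dots,U_N\in\R^{n\times m}$ with the block restricted isometry property
\begin{equation}\label{rip}
\|U_S^TU_S-I\|\le\delta\qquad\text{whenever }|S|\le q,
\end{equation}
where $U_S=(U_j)_{j\in S}$. Such matrices exist as soon as $n$ exceeds an absolute multiple of $\delta^{-2}q(m+k)$. Indeed, with probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt d+t$ of $\sqrt n$ \cite[Section 7.3]{Vershynin}. One rescales by $n^{-1/2}$ and takes a union bound over at most $(N+1)^q$ sets. Since $qm\le e^{O(1/\delta)}k^9$, this condition on $n$ holds when $c_1$ is large. Let $U=(U_0,\dots,U_N)$ and $y=U_0e_0/\|U_0e_0\|$.

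\smallskip
\emph{The map.} For $\sigma>0$, define $F_\sigma$ on $(\R^m)^{N+1}$ in three steps.
\begin{enumerate}
\item Apply $\Phi_j$ to block $j$, for each $j$.
\item Write the vector of first components of the blocks as $\sigma z$, and replace it by $\sigma T(z)$.
\item Apply $\Phi_j^{-1}$ to block $j$, for each $j$.
\end{enumerate}
Set
\[
W_\sigma(x)=x+U(F_\sigma-\Id)(U^Tx),\qquad W(x)=W_{\sigma(x)}(x),\qquad\sigma(x)=\eta\max\{1,\|x\|^2\}.
\]
Clearly $W(0)=0$.

\smallskip
\emph{$W$ is an $\eps$-near-isometry.} First fix $\sigma$, and let $\|x\|,\|x'\|\le\sigma/\eta$. The vector $z$ associated with $x$ has entries $z_j=\Phi_j(U_j^Tx)_0/\sigma$. By \eqref{rip}, it satisfies
\[
\|z_S\|\le2\|x\|/\sigma<Z\qquad\text{whenever }|S|\le q.
\]
The same holds for the vector $z'$ associated with $x'$. Let $S=S(z)\cup S(z')$, and regard $X=U_S^Tx$ and $X'=U_S^Tx'$ as vectors that vanish in the blocks outside $S$. By Lemma \ref{lem:shift}(b),
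\begin{equation}\label{sparse}
W_\sigma(x)=x+U_S\big(F_\sigma(X)-X\big),
\end{equation}
and similarly for $x'$. By Lemma \ref{lem:shift}(d), $\|F_\sigma(X)-F_\sigma(X')\|=(1+O(\delta))\|X-X'\|$.

Put $d=x-x'$ and $g=F_\sigma(X)-F_\sigma(X')-U_S^Td$, so that $\|g\|=O(\|d\|)$. Then
\[
\begin{aligned}
\|W_\sigma(x)-W_\sigma(x')\|^2&=\|d\|^2+2\langle U_S^Td,g\rangle+\|U_Sg\|^2\\
&=\|d\|^2+\|U_S^Td+g\|^2-\|U_S^Td\|^2+O(\delta)\|g\|^2\\
&=(1+O(\delta))\|d\|^2 .
\end{aligned}
\]

Now let $0<\|x'\|\le\|x\|$ be arbitrary, and put $\sigma=\sigma(x)$ and $\sigma'=\sigma(x')$. Both points have norm at most $\sigma/\eta$, so the last estimate applies to them. Also $\|x'\|\le\sigma'/\eta$. Apply \eqref{sparse} at $x'$ for both scales, with a common set $S$. The second assertion of Lemma \ref{lem:shift}(d) gives
\[
\|W_\sigma(x')-W_{\sigma'}(x')\|\le O(\delta)\|x'\|\log\frac\sigma{\sigma'}
\le O(\delta)\|x'\|\log\frac{\|x\|}{\|x'\|}\le O(\delta)\|x-x'\| .
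\]
Hence $\|W(x)-W(x')\|=(1+O(\delta))\|x-x'\|$, and $W$ is an $\eps$-near-isometry.

\smallskip
\emph{Quiet coordinates.} Say that $j$ is \emph{quiet at $x$} if $|\Phi_j(U_j^Tx')_0|\le\sigma(x')$ for all $x'$ near $x$. This event depends only on $\Phi_j$. For fixed $x$ and $j\ge1$, it has probability at least $1-N^{-3}$. When $\|x\|\le Z$ this follows from Lemma \ref{lem:hide}, since $\sigma\ge\eta$. When $\|x\|>Z$ it always holds, since then $2\|x\|<\eta\|x\|^2$.

We claim that
\begin{equation}\label{fail}
\text{if $N$ is quiet at $x$, then }\|W(x)-y\|>1/2.
\end{equation}
If $\|x\|>2$, this is true because $\|W(x)\|\ge1.8$. If $\|x\|\le2$, then $\sigma=\sigma(x)\le4\eta$. Since $0\in S(z)$ and $\Phi_0=\Id$, equations \eqref{sparse} and \eqref{rip} give
\[
\langle W(x),U_0e_0\rangle=\sigma T(z)_0+O(\delta).
\]
By Lemma \ref{lem:shift}(c), $\sigma|T(z)_0|\le12/1000$. So $\langle W(x),y\rangle\le1/4$, which proves \eqref{fail}.

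\smallskip
\emph{The queries.} Define $W^{[t]}$ in the same way as $W$, but with $R(z)$ replaced by $R(z_{[0,t-1]})$. By Lemma \ref{lem:shift}(a), the map $W^{[t]}$ depends only on $\Phi_1,\dots,\Phi_t$. It has the same germ as $W$ at every point where all $j\ge t$ are quiet.

Fix the random choices of the algorithm, and count its output as a last query. There are at most $2^k+1\le N$ queries. Consider the run in which query number $t$ is answered with the germ of $W^{[t]}$. (If the algorithm is undefined on these answers, let it query $0$.) In this run, the query point $x_t$ depends only on $\Phi_1,\dots,\Phi_{t-1}$. By independence and a union bound, with probability at least $1-N^2N^{-3}$, every $j\ge t$ is quiet at $x_t$, for every $t$.

On this event the run coincides with the true run, and $N$ is quiet at the output. By \eqref{fail}, the algorithm succeeds with probability at most $1/N\le2^{-k}$. \qed

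\section{Application to QVIs}
\begin{theorem}\label{th:qvi}
Fix positive constants $l,\tilde l,L,\gamma$ with $(l-1)\tilde l>1$ and $\gamma\tilde l\le L$. For all large $n$ and every nonempty closed convex set $C\subset\R^n$, there is a random pair $(f,v)$ with the following properties.
\begin{enumerate}
\item[(i)] Assumptions 1, 2, 3 hold with these constants, and the solution of \eqref{qvi} satisfies $\|x^*\|\le2$.
\item[(ii)] A randomized algorithm that knows $C$ and makes at most $2^{n^{1/10}}$ local queries to $f$ and $v$ outputs a point within $1/4$ of $x^*$ with probability at most $2^{-n^{1/10}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $0<\eps\le1/10$ so that $\kappa=(1+\eps)/(1-\eps)$ satisfies $\kappa^2\le(l-1)\tilde l$. Take $W$ and $y$ from Theorem \ref{th:hard}, with $k=\lceil n^{1/10}\rceil$. Fix $y_0\in C$, and put
\[
f=\frac L{1+\eps}(W-y),\qquad w=y_0+\frac\kappa{\tilde l(1-\eps)}(W-y),\qquad v=\Id-w .
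\]
Then $f$ is $L$-Lipschitz, $w^{-1}$ is $\tilde l$-Lipschitz, and ${\rm Lip}(v)\le1+\kappa^2/\tilde l\le l$. Moreover
\[
\langle f(x)-f(x'),w(x)-w(x')\rangle\ge(L/\tilde l)\|x-x'\|^2\ge\gamma\|x-x'\|^2 .
\]
The point $x^*=W^{-1}(y)$ satisfies $f(x^*)=0$ and $w(x^*)\in C$, so it solves \eqref{qvi}. Its norm is at most $1/(1-\eps)$. A local query to $f$ or $v$ is simulated by one local query to $W$. Finally, $\|x-x^*\|\le1/4$ implies $\|W(x)-y\|\le1/2$, so Theorem \ref{th:hard} gives (ii).
\end{proof}

\begin{remark}
In \cite[Section 5]{ACL}, an equation $f(x)=0$ is solved by finding a map $w$ such that $(f,w)$ is strongly monotone. The map $f=W-y$ has the partner $w=W$, for which the ratio $\gamma/({\rm Lip}(f)\,{\rm Lip}(w))$ can be taken to be $1-O(1/\log n)$. So even a known and almost perfect partner does not make the equation tractable. The method needs a partner that can be inverted.
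\end{remark}

\section{Examples}
\begin{example}
Identify $\R^2$ with $\mathbb C$, and let $f(x)=w(x)=ae^{i\vartheta}x$ with $a>0$. Then $l=|1-ae^{i\vartheta}|$ and $\tilde l=1/a$. The condition $(l-1)\tilde l<1$ holds unless $e^{i\vartheta}=-1$. Theorem \ref{th:easy} therefore covers arbitrarily large $l$, and rotations by any angle short of a half turn.
\end{example}
\begin{example}
Let $\tilde l=L=\gamma=1$. For both $l=1.99$ and $l=2.01$, the scheme \eqref{acl} contracts the error in $w(x)$ by a factor $\rho<0.95$ per step. For $l=1.99$, Algorithm 1 reaches any prescribed relative accuracy in a number of evaluations that does not depend on $n$. For $l=2.01$ and large $n$, no inverse-free method reaches accuracy $1/4$ on all instances with $2^{n^{1/10}}$ evaluations.
\end{example}

\section{Conclusions}
Under the hypotheses of \cite{ACL}, the operator $(\Id-v)^{-1}$ can be dispensed with when $(l-1)\tilde l<1$, and it cannot be replaced by polynomially many evaluations when $(l-1)\tilde l>1$. Behind this dichotomy is a transition in the cost of inverting a near-isometry, from linear to stretched exponential in $n$, at distortion $1+\Theta(1/\log n)$.

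Three questions are not settled here. The first is the boundary case $(l-1)\tilde l=1$. The second is the best inverse-free rate below the boundary: the contraction factor proved for Algorithm 1 is dimension-free, but it is much closer to $1$ than that of \eqref{acl}. The third is the true exponent in the lower bound. For fixed distortion we obtain $2^{\Omega(n^{1/9})}$ queries, whereas searching a net uses $2^{O(n)}$.

\end{document}
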